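# A two-vector proof of the loading convergence rate in tensor factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li et al. (2024) showed that mode-wise principal component analysis estimates the loading matrices of an augmented tensor factor model, up to orthogonal transformations, with squared error $O_p\{1/p_d+p_d^2/(np_\pi)\}$. This paper gives a short, self-contained proof of that rate under standard weak dependence conditions. The singular value decomposition that defines the transformation also pairs true directions with estimated directions. Within each pair, the estimated direction has at least as large a Rayleigh quotient. This scalar inequality and three moment bounds make up the proof. No perturbation theorem is used, and no sample eigenvalue is estimated or inverted. The argument yields a mean square bound for every sample size and dimension.

**KEYWORDS**

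factor loading matrix, principal component analysis, Rayleigh quotient, tensor factor model

## 1 | INTRODUCTION

Images, video and multiway economic panels are recorded as tensors, and a few latent factors often explain much of their variation. The theory of principal component analysis (PCA) for vector factor models (Bai, 2003) has therefore been extended to matrices (Yu et al., 2022) and to higher orders (Barigozzi et al., 2023; Chen et al., 2022). Li et al. (2024) used such a model to remove patterns shared by two classes of images before classification. Their main result, Theorem 1, gives the convergence rate of the estimated loading matrices. For matrix data, the same rate appears in Yu et al. (2022, Theorem 3.3).

Three routes lead to rates of this kind. The first expands the eigenvector equation (Bai, 2003) and was streamlined by Bai and Ng (2020). It produces the rotation formula reported by Li et al. (2024). It requires control of the inverse sample eigenvalues, and its rotation is not exactly orthogonal. The second applies the theorem of Davis and Kahan (1970), most conveniently in the form of Yu et al. (2015, Theorem 2). The proof of that form uses Weyl's inequality, bounds a Sylvester operator from below, and then constructs the rotation by a singular value decomposition (SVD). The third, which is closest to ours, is the variational method of Vu and Lei (2013, Lemma 4.2 and Corollary 4.1). It combines the trace optimality of PCA with a curvature lemma for projection matrices. To obtain the present theorem from it, one must also pass to the spectral norm of the perturbation and construct the rotation.

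Our observation is that this final SVD can do nearly all the work if it is taken first. It splits the error into distances between pairs of unit vectors, and each pair is handled as if there were a single factor. The eigenvalue analysis, the Sylvester operator, the trace maximum principle and the matrix curvature lemma then become unnecessary.

The paired vectors are the classical principal vectors (Björck & Golub, 1973), and the rotation is the Procrustes rotation (Schönemann, 1966). The idea of comparing objective values comes from Vu and Lei (2013), and the moment calculations are standard. The inequality in our Lemma 1 is a case of Yu et al. (2015, Theorem 2), with the same constant. The contribution is its pairwise proof and the resulting elementary proof of the loading rate.

Li et al. (2024) place their assumptions in a supporting file that was not available to us, so we have not compared hypotheses clause by clause. Appendix A states ours and shows that they follow from a subset of the conditions of Yu et al. (2022), imposed on each mode.

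### 1.1 | Notations and definitions

For a tensor $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_D}$, put $p_\pi=\prod_d p_d$ and $q_d=p_\pi/p_d$. Its mode-$d$ matricisation is $\mathcal X^{(d)}\in\mathbb R^{p_d\times q_d}$. The mode-$d$ and Kronecker products are $\times_d$ and $\otimes$, with Kronecker factors ordered to match the matricisation or vectorisation in use. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue and $e_a$ for the $a$-th coordinate vector. Eigenvectors and singular vectors are chosen measurably, and ties may be broken in any way.

## 2 | AUGMENTED TENSOR FACTOR MODEL

### 2.1 | Model setup

After the classes are pooled, the model of Li et al. (2024) is

$$
\mathcal X_i=\mathcal G_i\times_1U_1\times_2\cdots\times_DU_D+\mathcal S_i,\qquad i=1,\dots,n. \tag{1}
$$

Here $\mathcal G_i\in\mathbb R^{r_1\times\cdots\times r_D}$ is a latent factor and $\mathcal S_i$ is a specific component, whose distribution may depend on the class. The loading matrices $U_d\in\mathbb R^{p_d\times r_d}$ are deterministic and satisfy $U_d^{\mathsf T}U_d=p_dI_{r_d}$. The order and the ranks are fixed. In asymptotic statements, $n,p_1,\dots,p_D$ diverge at arbitrary relative speeds. Define

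$$
M_d=\frac1n\sum_{i=1}^n\mathcal G_i^{(d)}\mathcal G_i^{(d)\mathsf T},\qquad \mu_d=\lambda_{r_d}(M_d),\qquad \rho_d=\prod_{m\ne d}r_m .
$$

### 2.2 | Matricisation and PCA estimation

With $U_{-d}=\bigotimes_{m\ne d}U_m$, model (1) unfolds to

$$
\mathcal X_i^{(d)}=U_d\mathcal G_i^{(d)}U_{-d}^{\mathsf T}+\mathcal S_i^{(d)}. \tag{2}
$$

The loading estimator is $\hat U_d=\sqrt{p_d}\,\hat V_d$, where the columns of $\hat V_d$ are orthonormal eigenvectors for the $r_d$ largest eigenvalues of

$$
\Sigma_d=\frac1{np_\pi}\sum_{i=1}^n\mathcal X_i^{(d)}\mathcal X_i^{(d)\mathsf T}.
$$

Let $\Lambda_d$ be the diagonal matrix of these eigenvalues. The factor estimator is $\hat{\mathcal G}_i=p_\pi^{-1}\mathcal X_i\times_1\hat U_1^{\mathsf T}\times_2\cdots\times_D\hat U_D^{\mathsf T}$.

### 2.3 | Theoretical results

The assumptions are in Appendix A. Appendix B contains the entire proof of Theorem 1, and Appendix C derives its consequences.

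**Theorem 1 (Convergence of factor loading matrices).** *Under Assumptions 1–3, there are orthogonal matrices $H_d\in\mathbb R^{r_d\times r_d}$ such that*

$$
\|\hat U_d-U_dH_d\|_F^2=O_p\left(\frac1{p_d}+\frac{p_d^2}{np_\pi}\right),\qquad d=1,\dots,D. \tag{3}
$$

*Moreover, Assumptions 2 and 3 alone give, for every sample size and all dimensions,*

$$
\mathbb E\left(\mu_d^2\|\hat U_d-U_dH_d\|_F^2\right)\le 24r_d\left\{\frac{\kappa^2}{p_d}+(4\rho_d^2+1)\frac{\kappa p_d^2}{np_\pi}\right\}, \tag{4}
$$

*where $\kappa$ is the constant in those assumptions.*

Statement (3) is the conclusion of Theorem 1 in Li et al. (2024), with exactly orthogonal $H_d$. After their theorem, those authors also report an explicit rotation. That matrix need not be exactly orthogonal, but it attains the same rate.

**Corollary 1 (Explicit rotation).** *Under Assumptions 1–3, (3) remains true with $H_d$ replaced by $\tilde H_d=p_d^{-1}M_dU_d^{\mathsf T}\hat U_d\Lambda_d^{-1}$, and $\|\tilde H_d-H_d\|_F=o_p(1)$.*

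The loading rate also carries over to the factors.

**Theorem 2 (Convergence of latent tensor factors).** *Under Assumptions 1–4, for each $i$ and with the matrices $H_d$ of Theorem 1,*

$$
\|\hat{\mathcal G}_i-\mathcal G_i\times_1H_1^{-1}\times_2\cdots\times_DH_D^{-1}\|_F^2
=O_p\left\{\frac1{p_\pi}+\sum_{d=1}^D\left(\frac1{p_d^2}+\frac1{nq_d}\right)\right\}.
$$

This implies the rate $O_p(1/n+\sum_d1/p_d)$ in Theorem 2 of Li et al. (2024).

## 3 | CONCLUSION AND DISCUSSION

The loading rate follows from one SVD, a comparison of two Rayleigh quotients and three moment bounds. The proof also explains the two terms of the rate. The term $1/p_d$ comes from the mean of the Gram matrix of the specific components. The term $p_d^2/(np_\pi)$ comes from the fluctuation of that matrix and from the cross product with the factors.

Distinct factor eigenvalues, bounded loading entries and identically distributed observations are not needed. Since Lemma 1 is deterministic, (3) also holds under any other dependence conditions that give $1/\mu_d=O_p(1)$ and $\|R\|=O_p\{p_d^{-1}+(nq_d)^{-1/2}\}$ for the remainder $R$ in (B3).

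## REFERENCES

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica*, *71*(1), 135–171.

Bai, J., & Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Barigozzi, M., He, Y., Li, L., & Trapani, L. (2023). Statistical inference for large-dimensional tensor factor model by iterative projections. arXiv:2206.09800, version of April 2023.

Björck, Å., & Golub, G. H. (1973). Numerical methods for computing angles between linear subspaces. *Mathematics of Computation*, *27*(123), 579–594.

Chen, R., Yang, D., & Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. *Journal of the American Statistical Association*, *117*(537), 94–116.

Davis, C., & Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, *7*(1), 1–46.

Li, X., Li, B., Song, W., & Ke, Y. (2024). Tensor factor adjustment for image classification with pervasive noises. *Stat*, *13*(3), e705.

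Schönemann, P. H. (1966). A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, *31*(1), 1–10.

Vu, V. Q., & Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *The Annals of Statistics*, *41*(6), 2905–2947.

Yu, L., He, Y., Kong, X., & Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *Journal of Econometrics*, *229*(1), 201–217. Numbering follows arXiv:2003.10285.

Yu, Y., Wang, T., & Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, *102*(2), 315–323.

## APPENDIX A | ASSUMPTIONS

Let $s_{i,aj}$ be entry $(a,j)$ of $\mathcal S_i^{(d)}$, with the mode suppressed. The conditions hold for every mode, with a constant $\kappa$ that does not depend on $n$ or the dimensions.

**Assumption 1 (Non-degenerate factors).** $1/\mu_d=O_p(1)$.

**Assumption 2 (Weak dependence within specific components).**

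(a) $\left\|(nq_d)^{-1}\sum_i\mathbb E\big(\mathcal S_i^{(d)}\mathcal S_i^{(d)\mathsf T}\big)\right\|\le\kappa$.

(b) For all $a,b\le p_d$,

$$
\frac1{nq_d}\sum_{i,i'=1}^n\sum_{j,j'=1}^{q_d}\left|\operatorname{Cov}(s_{i,aj}s_{i,bj},\,s_{i',aj'}s_{i',bj'})\right|\le\kappa .
$$

**Assumption 3 (Weak dependence between factors and specific components).** For all deterministic unit vectors $x\in\mathbb R^{p_d}$ and $y\in\mathbb R^{q_d}$,

$$
\mathbb E\Big\|n^{-1/2}\sum_{i=1}^n\big(x^{\mathsf T}\mathcal S_i^{(d)}y\big)\,\mathcal G_i^{(d)}\Big\|_F^2\le\kappa .
$$

**Assumption 4 (For Theorem 2 only).** For each $i$, $\mathbb E\|\mathcal G_i\|_F^2\le\kappa$ and $\|\mathbb E\{\operatorname{vec}(\mathcal S_i)\operatorname{vec}(\mathcal S_i)^{\mathsf T}\}\|\le\kappa$.

**Remark 1 (Relation to the standard conditions).** Read the conditions of Yu et al. (2022) mode by mode. Their Assumption B gives a positive definite limit for $M_d$ and bounded factor moments. This implies Assumption 1 and the first part of Assumption 4. Their E.1 is Assumption 3, up to the choice of norm on matrices of fixed size. Their D.2(1) and D.3(1) require, uniformly in the free indices,

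$$
\sum_{i',b,j'}|\mathbb E(s_{i,aj}s_{i',bj'})|\le\kappa,\qquad
\sum_{i',b',j'}|\operatorname{Cov}(s_{i,aj}s_{i,bj},\,s_{i',aj'}s_{i',b'j'})|\le\kappa. \tag{A1}
$$

The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hence the first inequality gives Assumption 2(a) and the second part of Assumption 4. Keeping only $b'=b$ in the second inequality and averaging over $(i,j)$ gives Assumption 2(b).

**Remark 2 (An average cannot replace Assumption 2(a)).** The first inequality in (A1) is sometimes stated on average over $(i,a,j)$, alongside other conditions (Barigozzi et al., 2023). That average alone cannot replace Assumption 2(a).

To see this, take $D=2$, $r_1=r_2=1$, $U_1=U_2=\mathbf 1$ and $n=p_1=p_2=p=m^2$ with $m$ even. Let $h$ be the indicator vector of $m$ coordinates. For odd $i$, let $\mathcal G_i$ be a random sign and $\mathcal S_i=0$. For even $i$, let $\mathcal G_i=0$ and $\mathcal S_i=h\varepsilon_i^{\mathsf T}$, where all entries of the $\varepsilon_i$ are independent symmetric signs.

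The averaged condition and Assumptions 1, 2(b) and 3 hold, and $\Sigma_1=(\mathbf 1\mathbf 1^{\mathsf T}+hh^{\mathsf T})/(2p)$. Put $Q=I-\mathbf 1\mathbf 1^{\mathsf T}/p$ and $\lambda=\lambda_1(\Sigma_1)\le1$. For either sign,

$$
\|\mathbf 1\pm\hat U_1\|^2\ge\|Q(\Sigma_1-\lambda I)(\mathbf 1\pm\hat U_1)\|^2=\|Q\Sigma_1\mathbf 1\|^2=\frac{\sqrt p-1}{4p},
$$

whereas the rate in (3) would be $1/p$.

## APPENDIX B | TECHNICAL LEMMA AND PROOF OF THEOREM 1

**Lemma 1.** *Let $\Sigma=VMV^{\mathsf T}+R$, where $V\in\mathbb R^{p\times r}$ has orthonormal columns, $M$ and $R$ are symmetric, and $\mu=\lambda_r(M)\ge0$. Let $\hat V$ consist of orthonormal eigenvectors for the $r$ largest eigenvalues of $\Sigma$. Then some orthogonal matrix $H$ satisfies*

$$
\mu^2\|\hat V-VH\|_F^2\le8r\|R\|^2 .
$$

*Proof.* Take an SVD $V^{\mathsf T}\hat V=\sum_{j=1}^rc_j\alpha_j\beta_j^{\mathsf T}$, where $0\le c_j\le1$, and set $H=\sum_j\alpha_j\beta_j^{\mathsf T}$. Then $H$ is orthogonal and

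$$
\|\hat V-VH\|_F^2=\sum_{j=1}^r\|\hat V\beta_j-V\alpha_j\|^2.
$$

Fix $j$ and drop it from the notation. The unit vectors $u=V\alpha$ and $w=\hat V\beta$ satisfy

$$
\hat V^{\mathsf T}u=c\beta,\qquad V^{\mathsf T}w=c\alpha,\qquad \|w\pm u\|^2=2(1\pm c). \tag{B1}
$$

By the first identity, $z=u-cw$ is orthogonal to the columns of $\hat V$, and $\|z\|^2=1-c^2$. Thus $w$ is a combination of the leading $r$ eigenvectors and $z$ is a combination of the remaining ones. Therefore

$$
u^{\mathsf T}\Sigma u=c^2w^{\mathsf T}\Sigma w+z^{\mathsf T}\Sigma z\le c^2w^{\mathsf T}\Sigma w+(1-c^2)\lambda_r(\Sigma)\le w^{\mathsf T}\Sigma w. \tag{B2}
$$

Substitute $\Sigma=VMV^{\mathsf T}+R$ into the two ends of (B2) and use (B1):

$$
(1-c^2)\mu\le(1-c^2)\alpha^{\mathsf T}M\alpha\le w^{\mathsf T}Rw-u^{\mathsf T}Ru=(w-u)^{\mathsf T}R(w+u)\le2\sqrt{1-c^2}\,\|R\|.
$$

Hence $\mu^2\|w-u\|^2\le2\mu^2(1-c^2)\le8\|R\|^2$. Sum over $j$. ∎

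**Proof of Theorem 1.** Fix a mode and suppress $d$, writing $G_i$ and $S_i$ for the matricisations. Both $V=U_d/\sqrt p$ and $Y=U_{-d}/\sqrt q=(y_1,\dots,y_\rho)$ have orthonormal columns. By (2),

$$
\Sigma=VMV^{\mathsf T}+R,\qquad R=AV^{\mathsf T}+VA^{\mathsf T}+B, \tag{B3}
$$

where

$$
A=\frac1{n\sqrt{pq}}\sum_iS_iYG_i^{\mathsf T},\qquad B=\frac1{npq}\sum_iS_iS_i^{\mathsf T}.
$$

Each of the $p$ rows of $A$ has the form

$$
A^{\mathsf T}e_a=\frac1{\sqrt{npq}}\sum_{k=1}^{\rho}\Big\{n^{-1/2}\sum_i(e_a^{\mathsf T}S_iy_k)\,G_i\Big\}e_k ,
$$

so its mean square norm is at most $\rho^2\kappa/(npq)$ by Assumption 3. Each of the $p^2$ entries of $B$ has variance at most $\kappa/(np^2q)$ by Assumption 2(b). Together with Assumption 2(a), this gives

$$
\mathbb E\|A\|_F^2\le\frac{\rho^2\kappa}{nq},\qquad \mathbb E\|B-\mathbb EB\|_F^2\le\frac{\kappa}{nq},\qquad \|\mathbb EB\|\le\frac\kappa p .
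$$

Since $\|R\|\le2\|A\|_F+\|B-\mathbb EB\|_F+\|\mathbb EB\|$, we obtain

$$
\mathbb E\|R\|^2\le3\left\{\frac{\kappa^2}{p^2}+\frac{(4\rho^2+1)\kappa}{nq}\right\}. \tag{B4}
$$

Lemma 1 gives $\mu^2\|\hat U-UH\|_F^2\le8rp\|R\|^2$. Taking expectations and using $p/(nq)=p^2/(np_\pi)$ proves (4). Markov's inequality and Assumption 1 then give (3). ∎

## APPENDIX C | PROOFS OF THE CONSEQUENCES

Put $\delta_d=p_d^{-1}+(nq_d)^{-1/2}$ and $V_d=U_d/\sqrt{p_d}$. Theorem 1 says that $\|\hat V_d-V_dH_d\|_F=O_p(\delta_d)$.

**Proof of Corollary 1.** Suppress $d$. By (B4), $\|R\|=O_p(\delta)=o_p(1)$. Every unit vector $u$ in the column space of $V$ has $u^{\mathsf T}\Sigma u\ge\mu-\|R\|$, so the min–max principle gives $\lambda_r(\Sigma)\ge\mu-\|R\|$. Hence $\Lambda$ is invertible with probability tending to one, and $\|\Lambda^{-1}\|=O_p(1)$.

From $\Sigma\hat V=\hat V\Lambda$ and (B3),

$$
\hat V-V\tilde H=R\hat V\Lambda^{-1},
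$$

which has Frobenius norm $O_p(\delta)$. This is (3) for $\tilde H$. Finally, $\|\tilde H-H\|_F=\|V\tilde H-VH\|_F=O_p(\delta)$ by the triangle inequality. ∎

**Proof of Theorem 2.** Let $W=\bigotimes_d(V_dH_d)$ and $\hat W=\bigotimes_d\hat V_d$. Both have orthonormal columns. Replacing one Kronecker factor at a time gives $\|\hat W-W\|=O_p(\sum_d\delta_d)$.

Let $g=\operatorname{vec}(\mathcal G_i\times_1H_1^{-1}\times_2\cdots\times_DH_D^{-1})$, $s=\operatorname{vec}(\mathcal S_i)$ and $x=p_\pi^{-1/2}\operatorname{vec}(\mathcal X_i)$. Then $x=Wg+p_\pi^{-1/2}s$ and $\operatorname{vec}(\hat{\mathcal G}_i)=\hat W^{\mathsf T}x$, so

$$
\operatorname{vec}(\hat{\mathcal G}_i)-g=(\hat W-W)^{\mathsf T}x+p_\pi^{-1/2}W^{\mathsf T}s .
$$

Assumption 4 gives $\|x\|=O_p(1)$. Because the $H_d$ are orthogonal, $\|W^{\mathsf T}s\|=\|(\bigotimes_dV_d)^{\mathsf T}s\|$, whose mean square is at most $\kappa\prod_dr_d$. The error therefore has norm $O_p(\sum_d\delta_d+p_\pi^{-1/2})$, and squaring completes the proof. ∎
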